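# Local Likelihood Estimation in Generalized Additive Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kauermann and Opsomer approximated the bias and variance of the local likelihood estimator in a generalized additive model with two covariates, assuming that it exists. We allow up to $n^{1-\delta}h$ covariates, where $h\le n^{-\delta}$ is the bandwidth and $\delta>0$ is arbitrary. We assume a random design with bounded aggregate dependence and no concurvity, a smooth link, and components with square-summable derivatives. Sparsity is not required. We prove that the local likelihood and local scoring equations have locally unique solutions, and that each component is asymptotically normal with the oracle variance. With $q$ covariates, the bias contains an additional explicit term of order $q/(nh)$. At the usual bandwidth order this term is negligible if $q=o(\sqrt{nh})$, and in logistic examples only then. A split-sample jackknife of fixed order removes it. For twice differentiable components, a further smoothing step gives the oracle bias and variance with up to $n^{4/5-\delta}$ covariates.

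**Keywords:** backfitting, diverging dimension, generalized additive models, jackknife, local likelihood, local scoring.

## 1 Introduction

Generalized additive models are usually fitted by smoothing against one covariate at a time, as in the local scoring algorithm of Hastie and Tibshirani (1990). The resulting estimators are defined implicitly, which makes them hard to analyze. Kauermann and Opsomer (2000) introduced a closely related local likelihood estimator. Extending Opsomer and Ruppert (1997), their Theorem 3.1 gives its bias and variance for two covariates and shows that the variance is that of an oracle who knows the other component. Existence of the estimator is assumed, and the number of covariates is fixed.

The appeal of an additive model is that it can accommodate many covariates. We therefore ask how far this theorem extends when their number $q$ grows with the sample size $n$. Under the conditions of Section 3, the variance formula remains correct for $q\le n^{1-\delta}h$. A fit uses about $q/h$ degrees of freedom, so this is within a factor $n^\delta$ of one parameter per observation. The bias formula can fail much earlier, at $q\asymp\sqrt{nh}$. We find the missing term and show how to remove it over the whole range.

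For fixed $q$, oracle bias and variance are attained by the two-stage estimators of Horowitz and Mammen (2004) and Liu, Yang and Härdle (2013). They are also attained by the estimator of Yu, Park and Mammen (2008), which extends the smooth backfitting of Mammen, Linton and Nielsen (1999). With growing $q$ and the identity link, Wahl (2014) obtains oracle risk bounds, and Gregory, Mammen and Wahl (2016) obtain oracle distributions under sparsity. For general links, Wang et al. (2014) give convergence rates with $o(\log n)$ nonparametric components. We know of no earlier limit distribution for a component of a non-sparse generalized additive model with polynomially many covariates.

Bias caused by dimension is familiar in models with $d$ parameters (Portnoy, 1988; Sur and Candès, 2019). Lin et al. (2024) show that plug-in Z-estimation can fail at $d\asymp n^{1/2}$ and that the jackknife works for $d\ll n^{2/3}$. Our equations are infinite-dimensional and in general are not the gradient of a criterion. Our range corresponds to $d=q/h\le n^{1-\delta}$.

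The model is

$$E(Y\mid X)=\mu(\eta),\qquad \operatorname{Var}(Y\mid X)=V(\eta),\qquad \eta=\alpha+\gamma_1(X_1)+\dots+\gamma_q(X_q),\tag{1}$$

with $X\in[0,1]^q$, $E\gamma_r(X_r)=0$, and known functions $\mu$ and $V$. It includes exponential families with canonical or other links. We observe $n$ independent copies of $(X,Y)$, whose law may depend on $n$.

Section 2 defines the estimators and Section 3 states the main theorem. Section 4 treats bias reduction, and Section 5 gives an example. The proofs are in the Appendix.

## 2 Local Likelihood Estimation

### 2.1 Univariate smoothers

Put $g=\mu'/V$. The score is $\psi(y,t)=\{y-\mu(t)\}g(t)$ and the Fisher information is $v(t)=\mu'(t)g(t)$. Without arguments, $v$, $\psi$ and the $t$-derivatives $\psi',\psi''$ are evaluated at the true $\eta$. Let $f_r$ and $f_{rs}$ be the one- and two-dimensional design densities, and put

$$\bar v=Ev,\quad v_r(x)=E(v\mid X_r=x),\quad w_r=f_rv_r,\quad w_{rs}(x,z)=f_{rs}(x,z)E(v\mid X_r=x,X_s=z).$$

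Fix an odd degree $p$, a kernel $K$ and bandwidths $h_r$. Write $K_h=K(\cdot/h)/h$ and $\mathbf e=(1,0,\dots,0)^T$, and define

$$U_r(x,z)=\big(\{(z-x)/h_r\}^j\big)_{j=0}^p,\qquad \mathcal K_r(x,z)=K_{h_r}(z-x)U_r(x,z),$$

$$\Gamma_r(x)=\int_0^1\mathcal K_r(x,z)U_r(x,z)^Tw_r(z)\,dz,\qquad S_r(x,z)=\mathbf e^T\Gamma_r(x)^{-1}\mathcal K_r(x,z).$$

The leading stochastic term and smoothing bias of the oracle estimator (Fan, Heckman and Wand, 1995) are

$$Z_r(x)=\frac1n\sum_{i=1}^nS_r(x,X_{ri})\psi(Y_i,\eta_i),\qquad b_r(x)=\int_0^1S_r(x,z)\gamma_r(z)w_r(z)\,dz-\gamma_r(x).$$

Let $K^*$ be the equivalent kernel of degree $p$, so that $K^*=K$ for $p=1$, and let $R(K^*)=\int K^{*2}$. Under the assumptions below, for $x\in[h_r,1-h_r]$,

$$S_r(x,z)=K^*_{h_r}(z-x)/w_r(x)+O(1)\,1\{|z-x|\le h_r\}.\tag{2}$$

Thus the oracle variance is asymptotic to $\sigma_r^2(x)=R(K^*)/\{nh_rw_r(x)\}$.

### 2.2 Estimation for generalized additive models

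Write $\hat\eta_i=\hat\alpha+\sum_r\hat\gamma_r(X_{ri})$. We seek $\hat\alpha$ and functions $\hat\beta_r:[0,1]\to\mathbb R^{p+1}$ such that, for all $r$ and $x$,

$$\sum_{i=1}^n\mathcal K_r(x,X_{ri})\,\Psi\big(Y_i,\ \hat\eta_i,\ U_r(x,X_{ri})^T\hat\beta_r(x)-\hat\gamma_r(X_{ri})\big)=0,\tag{3}$$

$$\hat\gamma_r=\mathbf e^T\hat\beta_r-\frac1n\sum_{i=1}^n\mathbf e^T\hat\beta_r(X_{ri}),\qquad \sum_{i=1}^n\psi(Y_i,\hat\eta_i)=0.\tag{4}$$

The choice $\Psi(y,t,d)=\psi(y,t+d)$ gives the *local likelihood* equations (19) of Kauermann and Opsomer. The choice $\Psi(y,t,d)=\psi(y,t)-v(t)d$ gives the fixed points of *local scoring* with local polynomial smoothers. All results below apply to both.

Our normalization differs from theirs in two ways. We center without weights, which only moves constants between the components and the intercept. We also determine $\hat\alpha$ from the full score, because an intercept-only fit estimates $\mu^{-1}(EY)$, which in general is not $\alpha$.

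## 3 Asymptotic Properties

The interaction between components is described by the operator

$$(W\phi)_r(x)=\sum_{s\ne r}\int C_{rs}(x,z)\phi_s(z)w_s(z)\,dz,\qquad C_{rs}(x,z)=\frac{w_{rs}(x,z)}{w_r(x)w_s(z)}-\frac1{\bar v},$$

which acts on tuples $\phi=(\phi_1,\dots,\phi_q)$. Call $\phi_s$ *centered* if $\int\phi_sw_s=0$. The operator $W$ annihilates constants and has centered range. On centered tuples, $(W\phi)_r=E\{v\sum_{s\ne r}\phi_s(X_s)\mid X_r\}/v_r$.

The new bias term involves

$$\zeta(t)=\{K^*(0)-R(K^*)\}\frac{g'(t)}{g(t)}-\frac{R(K^*)}2\,\frac{\mu''(t)}{\mu'(t)},\qquad \zeta_r(x)=\frac{E\{v\zeta(\eta)\mid X_r=x\}}{v_r(x)}.\tag{5}$$

Let $\operatorname{Lip}$ denote the Lipschitz constant and $\|\cdot\|_{\rm Lip}=\|\cdot\|_\infty+\operatorname{Lip}$. The constants in the following assumptions do not depend on $n$, $q$ or $r$.

- **A1** *For every $k$, $E(|Y-\mu(\eta)|^k\mid X)\le C_k$. On the set of points within distance one of the range of $\eta$, we have $v>0$, and $\mu'$, $g$ and each of their derivatives are bounded.*
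- **A2** *The $\gamma_r$ have $p+1$ continuous derivatives, $\|\gamma_r\|_\infty\le C$, and $\sum_r\|\gamma_r^{(p+1)}\|_\infty^2\le C$. The kernel is a symmetric Lipschitz density on $\mathbb R$, supported in $[-1,1]$.*
- **A3** *We have $C^{-1}\le f_r,w_r\le C$ and $\operatorname{Lip}(w_r)\le C$. For every $k\ge2$ and all mean-zero variables $\phi_r=\phi_r(X_r)$,*
$$E\Big|\sum_r\phi_r\Big|^k\le C_k\Big\{\Big(\sum_rE\phi_r^2\Big)^{k/2}+\sum_rE|\phi_r|^k\Big\}.$$
- **A4** *The $q\times q$ matrix with zero diagonal and off-diagonal entries $\sup_z\|C_{rs}(\cdot,z)\|_{\rm Lip}$ has spectral norm at most $C$. Also $\sum_r\operatorname{Lip}(\zeta_r)^2\le C$.*
- **A5** *For centered tuples, $E[v\{\sum_r\phi_r(X_r)\}^2]\ge C^{-1}\sum_r\int\phi_r^2w_r$.*
- **A6** *For some $\delta>0$, we have $h/C\le h_r\le h\le n^{-\delta}$ and $q\le n^{1-\delta}h$.*

For a fixed model the inequality in A3 is automatic, A4 follows from Lipschitz continuity of the $w_{rs}$ and $\zeta_r$, and A5 excludes only exact concurvity, since $W$ is then compact. The norm in A4 need not be small. In the logistic model A1 holds even if $\eta$ is unbounded.

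By A5, $I+W$ is invertible. Let $\mathcal P$ apply $(I+W)^{-1}$ and then subtract from each component its mean under $f_r$. Define

$$B=\mathcal P(b_1,\dots,b_q),\qquad D=\mathcal P(\zeta_1,\dots,\zeta_q),\qquad \kappa=\frac q{nh},\qquad \bar\kappa=\sum_{s=1}^q\frac1{nh_s}\int_0^1\frac{dz}{v_s(z)}.$$

Then $B_r=O(h^{p+1})$, $D_r=O(1)$ and $\bar\kappa\asymp\kappa$. The $D_r$ solve the normal equations for the $v$-weighted additive projection of $\zeta(\eta)$.

We write $\xi\prec t$, or $\xi=O_\prec(t)$, if $P(|\xi|>n^\epsilon t)=O(n^{-c})$ for all $\epsilon,c>0$. For non-random $\xi$ this means $|\xi|=O(n^\epsilon t)$ for all $\epsilon>0$. "With high probability" means with probability $1-O(n^{-c})$ for every $c$.

**Theorem 3.1** *Assume A1–A6. With high probability, equations (3)–(4) have exactly one solution in the neighborhood $\mathcal N$ of the truth defined in (A.2), whose radius does not depend on $n$. This solution satisfies*

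$$\max_i|\hat\eta_i-\eta_i|\prec\sqrt\kappa+h^{p+1}.$$

*There are non-random functions $m_r$ such that*

$$\max_r\sup_{x\in[0,1]}\big|\hat\gamma_r(x)-\gamma_r(x)-m_r(x)-Z_r(x)\big|\prec\frac{\sqrt\kappa+\sqrt h}{\sqrt{nh}},\tag{6}$$

$$\max_r\sup_{x\in[0,1]}\big|m_r(x)-B_r(x)-\bar\kappa D_r(x)\big|\prec h^{p+2}+\kappa\,(\kappa+h+q^{-1/2}).\tag{7}$$

**Remarks:**

1. For $q=2$ and up to a constant, $B_1=(I-W_{12}W_{21})^{-1}(b_1-W_{12}b_2)$, where $W_{12}$ and $W_{21}$ are the blocks of $W$. This has the structure found by Kauermann and Opsomer. Their 2000 version prints the second term with a plus sign and without the weight $v$.

2. The term $\bar\kappa D_r$ is a kernel analogue of the bias formula of Cox and Snell (1968). It vanishes if $\zeta$ is constant, as for Gaussian responses with the identity link and Poisson or gamma responses with the log link. For the logistic model, $\zeta(t)=\frac12R(K^*)\tanh(t/2)$.

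**Corollary 3.1** *Assume A1–A6 and fix $x\in(0,1)$.*

*(a) We have $\{\hat\gamma_r(x)-\gamma_r(x)-m_r(x)\}/\sigma_r(x)\to N(0,1)$ in distribution.*

*(b) If $nh^{2p+3}=O(1)$ and $q=o(\sqrt{nh})$, then $m_r$ can be replaced by $B_r$ in (a).*

*(c) If $nh^{2p+3}=O(1)$ and $\liminf|D_r(x)|>0$, this replacement is valid only if $q=o(\sqrt{nh})$. If moreover $q/\sqrt{nh}\to\infty$, then $\{\hat\gamma_r(x)-\gamma_r(x)\}/\{\bar\kappa D_r(x)\}\to1$ in probability.*

For local linear fitting with $h\asymp n^{-1/5}$, the variance formula therefore holds up to $q=n^{4/5-\delta}$, while the threshold for the bias formula is $n^{2/5}$.

## 4 Bias Reduction

Fix an integer $J\ge1$ and suppose that $J!$ divides $n$, discarding a bounded number of observations if necessary. For $j\le J$, split the sample into $j$ equal groups. Solve (3)–(4) in each group *with the same bandwidths*, and let $\hat\gamma_r^{(j)}$ be the average of the $j$ estimates. Put

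$$\hat\gamma_r^J=\sum_{j=1}^J(-1)^{j-1}\binom Jj\hat\gamma_r^{(j)}.$$

Extrapolation in the sample size is an established device (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015). For its use with high-dimensional functionals, see Koltchinskii and Li (2023) and the account in Chang and Kuchibhotla (2026). To apply it here, we show that $m_r$ can be taken to be a polynomial in $1/n$ whose term of degree $j$ is $O_\prec(\kappa^j)$.

**Theorem 4.1** *Under A1–A6,*

$$\max_r\sup_{x\in[0,1]}\big|\hat\gamma^J_r(x)-\gamma_r(x)-B_r(x)-Z_r(x)\big|\prec\kappa^J+h^{p+2}+\frac{\sqrt\kappa+\sqrt h}{\sqrt{nh}}.$$

*In particular, if $nh^{2p+3}=O(1)$, $J\ge1/\delta$ and $x\in(0,1)$, then $\{\hat\gamma_r^J(x)-\gamma_r(x)-B_r(x)\}/\sigma_r(x)\to N(0,1)$.*

The bias $B_r$ still involves the other components. Resmoothing, as in Horowitz, Klemelä and Mammen (2006), removes this dependence.

**Corollary 4.1** *Assume A1–A5. Let $h_*\asymp n^{-1/(2p+3)}$ and $q\le n^{1-\delta}h_*$. Compute $\hat\gamma_r^J$ with all bandwidths equal to $n^{-\delta/4}h_*$ and with $J\ge1/\delta$. For fixed $x\in(0,1)$,*

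$$\int K^*_{h_*}(z-x)\{\hat\gamma_r^J(z)-\gamma_r(z)\}\,dz=\frac1{nw_r(x)}\sum_{i=1}^nK^*_{h_*}(X_{ri}-x)\psi(Y_i,\eta_i)+o_P\{(nh_*)^{-1/2}\}.$$

Thus $\int K^*_{h_*}(z-x)\hat\gamma_r^J(z)dz$ has the first-order bias and variance of the oracle estimator with bandwidth $h_*$. For $p=1$ this extends the oracle property from fixed $q$ to $q\le n^{4/5-\delta}$.

## 5 Example

**Proposition 5.1** *Consider the logistic model with $|\alpha|\le C$, $K$ as in A2, and $\sum_r\|\gamma_r\|_{C^{p+1}}^2\le C$. Suppose the covariates form independent blocks of bounded size, and that the density of each block on its unit cube is uniformly Lipschitz and uniformly bounded above and away from zero. Then A1–A5 hold.*

The proposition covers dense signals. For instance, $\gamma_1$ may be of order one and every other component of order $q^{-1/2}$.

To see that Corollary 3.1(c) applies, take independent uniform covariates, a fixed non-constant $\gamma_1$, and $\gamma_r=0$ for $r\ge2$. Then $\zeta(\eta)$ is itself additive, so

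$$D_1(x)=\frac{R(K^*)}2\Big\{\tanh\frac{\alpha+\gamma_1(x)}2-\int_0^1\tanh\frac{\alpha+\gamma_1(z)}2\,dz\Big\},$$

which is not identically zero. Fitting many irrelevant covariates exaggerates the relevant effect, and the threshold $\sqrt{nh}$ cannot be improved.

## 6 Discussion

Under A1–A6, local likelihood and local scoring keep the univariate variance until the degrees of freedom approach the sample size. The leading cost of additional covariates is a bias, which can be removed by refitting on subsamples.

Our results are unconditional expansions of a locally unique root. We do not prove global uniqueness or convergence of a particular backfitting algorithm. Compared with Kauermann and Opsomer, we need more smoothness of the link, a common degree $p$, and comparable bandwidths of polynomial order. Assumptions A3 and A4 exclude designs in which all covariates load strongly on a common factor.

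## A Proof of Theorems

We approximate the estimator by finitely many steps of a polynomial iteration, and control each step by replacing one observation. Leave-one-out analysis along an iteration is used in another setting by Ma et al. (2020).

Let $O=(X,Y)$ have law $P$, and let $P_n$ be the empirical measure. Put

$$\Lambda=q/h,\qquad \rho=\sqrt\kappa+h^{p+1},\qquad F=1+|Y-\mu(\eta)|.$$

The symbol $\lesssim$ hides constants that depend only on the assumptions and on fixed orders of moments and expansions. All bounds are uniform in their indices, so $\prec$ is preserved by maxima over polynomially many of them. Every variable that we average has all moments bounded by powers of $n$. For such variables and non-random $t\ge n^{-C}$, the relation $\xi\prec t$ is equivalent to $E|\xi|^k\prec t^k$ for all $k$.

We use three standard inequalities. In the first two, $\xi=\xi(O)$ takes values in a Hilbert space.

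**(I1)** For $k\ge2$, $E\|(P_n-P)\xi\|^k\lesssim(E\|\xi\|^2/n)^{k/2}+n^{1-k}E\|\xi\|^k$ (Pinelis, 1994).

**(I2)** If $\|E\xi\otimes\xi\|\lesssim1$ and $\|\xi\|\lesssim F\sqrt N$ with $N\le n$, then $\|(P_n-P)\xi\otimes\xi\|\prec\sqrt{N/n}$. Indeed, for fixed vectors and random signs, the $L^k$ norm of $\|\sum_i\pm\,\xi_i\otimes\xi_i\|$ is at most $C_k\sqrt{\log n}\max_i\|\xi_i\|\,\|\sum_i\xi_i\otimes\xi_i\|^{1/2}$ (Rudelson, 1999; Oliveira, 2010). By symmetrization, the $L^k$ norm $t$ of the deviation satisfies $t\prec\sqrt{N/n}\,(1+t)^{1/2}$. Applying this to a pair $(\xi,\tilde\xi)$ also covers $\xi\otimes\tilde\xi$.

**(I3)** Let $T$ be a function of independent observations, and let $T^i$ result from replacing the $i$th by an independent copy. Then $E|T-ET|^k\lesssim E\{\sum_i(T-T^i)^2\}^{k/2}$ for $k\ge2$ (Boucheron et al., 2005, Theorem 2).

### Reformulation of the equations

Let $\mathcal H$ be the Hilbert space of $\theta=(\theta_0,\theta_1,\dots,\theta_q)$, with $\theta_0\in\mathbb R$, $\theta_s\in H^1([0,1],\mathbb R^{p+1})$, and

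$$\|\theta\|^2=\theta_0^2+\sum_s\int(|\theta_s|^2+h^2|\theta_s'|^2).$$

With $I(z)=[z-h,z+h]\cap[0,1]$, define

$$|f|_z^2=h^{-1}\int_{I(z)}(|f|^2+h^2|f'|^2).$$

The Sobolev inequality gives $\sup_{I(z)}|f|\lesssim|f|_z$ and $|f\tilde f|_z\lesssim|f|_z|\tilde f|_z$. Also $\int|f|_z^2dz\asymp\int(|f|^2+h^2|f'|^2)$. We need three further norms:

$$\|\theta\|_*=\|\theta\|+\max_{s}\sup_z|\theta_s|_z,\qquad \|\theta\|_{2,1}^2=\theta_0^2+\sum_s\|\theta_s\|_{L^1}^2,$$

$$\|\theta\|_{2,\infty}^2=\theta_0^2+\sum_s(\|\theta_s\|_\infty+h\|\theta_s'\|_\infty)^2.$$

They satisfy $\|\theta\|_{2,1}\le\|\theta\|\le\|\theta\|_*\lesssim\|\theta\|_{2,\infty}$.

Let $c_s(\theta)=\bar v^{-1}\int\mathbf e^T\theta_s\,w_s$ and $\theta_s^c=\mathbf e^T\theta_s-c_s(\theta)$. Let $\beta_s=(h_s^j\gamma_s^{(j)}/j!)_{j=0}^p$. For a given $X$, abbreviate $\mathcal K_s=\mathcal K_s(\cdot,X_s)$, and for $x\in I(X_s)$ put

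$$\Delta(\theta)=\theta_0+\sum_s\theta_s^c(X_s),\qquad d_s(\theta,x)=U_s(x,X_s)^T\theta_s(x)-\theta^c_s(X_s),$$

$$\tau_s(x)=\gamma_s(X_s)-U_s(x,X_s)^T\beta_s(x).$$

We write $\Delta_X$ when $X$ must be shown. Taylor's formula and A2 give $\sum_s|\tau_s|_{X_s}^2\lesssim h^{2p+2}$.

Put $\bar{\mathcal K}_s=E(v\mathcal K_s)/\bar v$ and $a=a(X)=(1,(\mathcal K_s-\bar{\mathcal K}_s)_s)\in\mathcal H$. Abbreviating $\Psi(Y,\eta+t,d)$ to $\Psi(t,d)$, define

$$G(\theta;O)=\Psi(\Delta,0)\,a+\big(0,(\varphi_s\mathcal K_s)_s\big),\qquad \varphi_s=\Psi(\Delta,d_s-\tau_s)-\Psi(\Delta,0).\tag{A.1}$$

The equation $P_nG(\theta)=0$ is equivalent to (3) and the score equation in (4), for the intercept $\alpha+\theta_0$, components $\gamma_s+\theta_s^c$ and coefficients $\beta_s+\theta_s$. These equations do not change if a constant is added to a component and to its first coefficient, and subtracted from the intercept. Recentering therefore identifies roots of $P_nG$ in $\mathcal H$ with solutions of (3)–(4).

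Define

$$\|\theta\|_X^2=\Delta(\theta)^2+\langle\theta,a\rangle^2+\sum_s\{|\theta_s|_{X_s}^2+c_s(\theta)^2\},\qquad \mathcal N=\{\theta:\max_i\|\theta\|_{X_i}\le\epsilon_0\},\tag{A.2}$$

where $X_i$ in the definition of $\mathcal N$ is the $i$th observed covariate vector and $\epsilon_0$ is a small constant. Note that $\|\theta\|_X\lesssim\sqrt\Lambda\|\theta\|$.

Call $f\in\mathcal H$ *local of size $t$* at $X$ if

$$f=\lambda a+(0,(\phi_s\mathcal K_s)_s)\quad\text{with}\quad\lambda^2+\sum_s|\phi_s|_{X_s}^2\le t^2.$$

We have $|\mathcal K_s|+h|\mathcal K_s'|\lesssim h^{-1}1_{I(X_s)}$. Hence, with $\chi_s(z)=h^{-1}1\{|X_s-z|\le2h\}$, such an element satisfies

$$|\langle u,f\rangle|\lesssim t\|u\|_X,\qquad \|f\|\lesssim t\sqrt\Lambda,\qquad |f_s|_z\lesssim t\{1+\chi_s(z)\}.\tag{A.3}$$

Let $\Psi_d=\partial_d\Psi(0,0)$, so that $E(\Psi_d\mid X)=E(\psi'\mid X)=-v$. Write

$$G(\theta)=\psi a-A\theta+N(\theta),\qquad A\theta=-\psi'\Delta(\theta)a-\Psi_d\big(0,(d_s(\theta)\mathcal K_s)_s\big).$$

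Fix a large integer $L$. Define $G^\circ$ and $N^\circ$ by replacing $\Psi(t,d)$ with its Taylor polynomial of degree $L$ at the origin. With $t_\theta=h^{p+1}+\|\theta\|_X$, the following hold for $\|\theta\|_X\le\epsilon_0$.

- **(N1)** $N(\theta)+\Psi_d(0,(\tau_s\mathcal K_s)_s)$ is local of size $\lesssim Ft_\theta^2$.
- **(N2)** $DN(\theta)e$ is local of size $\lesssim Ft_\theta\|e\|_X$.
- **(N3)** $G(\theta)-G^\circ(\theta)$ is local of size $\lesssim Ft_\theta^{L+1}$.
- **(N4)** We have
$$|\langle u,D^2G(\theta)(e,e)\rangle|\lesssim F\|e\|_X\Big\{\|u\|_X^2\Delta(e)^2+\sum_sh^{-1}\!\int_{I(X_s)}\!(|u_s|^2+h^2|u_s'|^2)\,d_s(e,x)^2dx\Big\}^{1/2}.$$

To verify these, note that by A1 each derivative of $\Psi(t,d)$ is $O(F)$ near the origin. Moreover $\varphi_s=(d_s-\tau_s)\int_0^1\partial_d\Psi(\Delta,\lambda(d_s-\tau_s))d\lambda$ and $\sum_s|d_s-\tau_s|_{X_s}^2\lesssim t_\theta^2$. Then (N1)–(N3) follow from Taylor's formula and the product inequality for $|\cdot|_z$.

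For (N4), the second derivative of $\varphi_s$ is

$$\varphi_{s,tt}\,\Delta(e)^2+2\varphi_{s,td}\,\Delta(e)d_s(e)+\varphi_{s,dd}\,d_s(e)^2,\tag{A.4}$$

where $|\varphi_{s,tt}|_{X_s}\lesssim F|d_s(\theta)-\tau_s|_{X_s}$ and the other two coefficients have local norm $O(F)$. The terms containing $\Delta(e)$, including the multiple of $a$, form a local element of size $\lesssim F|\Delta(e)|\|e\|_X$. The last term of (A.4) and $h$ times its derivative are pointwise at most $|d_s(e,x)|$ times a function whose root mean square on $I(X_s)$ is $\lesssim F|d_s(e)|_{X_s}$. The Cauchy–Schwarz inequality gives (N4).

For $G^\circ$, the bounds (N1), (N2) and (N4) hold for every $\theta$, with an extra factor $(1+t_\theta)^L$.

Finally, fix $r$ and $x$ and put

$$\ell(\theta)=\mathbf e^T\theta_r(x)-E\,\mathbf e^T\theta_r(X_r).$$

Then $\|\ell\|\lesssim h^{-1/2}$ and $|\ell(\theta)|\lesssim\|\theta\|_*$.

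**Lemma A.1** *For small $h$, the operator $M=EA$ is invertible, and $M^{-1}$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_*$. If $\Gamma$ denotes multiplication by $(\bar v,\Gamma_1,\dots,\Gamma_q)$, then*

$$\|(M^{-1}-\Gamma^{-1})f\|_{2,\infty}\lesssim\|f\|_{2,1},\tag{A.5}$$

$$\ell(M^{-1}f)=\big\{\mathcal P(\mathbf e^T\Gamma_s^{-1}f_s)_s\big\}_r(x)+O(h\|f\|_{2,1}).\tag{A.6}$$

*Proof.* By A2 and A3, $\Gamma_s$ is uniformly positive definite, and $\Gamma_s$ and $h\Gamma_s'$ are bounded. Put $\theta^{(0)}=(\mathbf e^T\theta_s)_s$. Taking expectations in the definition of $A$ gives $M=\Gamma(I+Q)$, where $(Q\theta)_0=0$ and

$$(Q\theta)_s(x)=\Gamma_s(x)^{-1}\int\mathcal K_s(x,z)(W\theta^{(0)})_s(z)w_s(z)\,dz.$$

By A4, $\sum_s\|(W\theta^{(0)})_s\|_{\rm Lip}^2\lesssim\|\theta\|_{2,1}^2$. The smoother in the last display maps the constant $1$ to $\mathbf e$. So, with $Q_0\theta=(0,(\mathbf e\,(W\theta^{(0)})_s)_s)$,

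$$\|Q\theta\|_{2,\infty}\lesssim\|\theta\|_{2,1},\qquad \|(Q-Q_0)\theta\|_{2,\infty}\lesssim h\|\theta\|_{2,1}.$$

On $\bigoplus_sL^2(w_s)$, the self-adjoint operator $I+W$ fixes constants. On centered tuples its quadratic form is the left side of A5. It therefore has a bounded inverse. So does $I+Q_0$, its inverse subtracting $\mathbf e\{W(I+W)^{-1}f^{(0)}\}_s$ from each $f_s$. For small $h$ the same is then true of $I+Q$.

The identity $(I+Q)^{-1}=I-Q+Q(I+Q)^{-1}Q$ gives (A.5), and hence boundedness in $\|\cdot\|_*$. If $\theta=M^{-1}f$, then $(I+W)\theta^{(0)}$ differs from $(\Gamma^{-1}f)^{(0)}$ by $O(h\|f\|_{2,1})$ in the $\ell^2$-sum of supremum norms. The operator $(I+W)^{-1}=I-W(I+W)^{-1}$ is bounded in that norm, which proves (A.6). ∎

In the next two lemmas the bound on $q$ in A6 is weakened to $\kappa\le1$. This will allow us to use them at smaller sample sizes.

**Lemma A.2** *Suppose $\kappa\le1$.*

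*(a) For fixed $\theta$, $E(F^2\|\theta\|_X^2)\lesssim\|\theta\|^2$ and $\|\theta\|_X\prec\|\theta\|_*$.*

*(b) We have*

$$\sup_{\|\theta\|\le1}P_nF^2\|\theta\|_X^2\le C+O_\prec(\sqrt\kappa),\qquad \|P_nA-M\|\prec\sqrt\kappa,\qquad \|P_n\psi a\|_*\prec\sqrt\kappa.$$

*(c) Let $t$ be non-random. If $f_i$ is local at the $i$th observation with size $\prec t$, then $\|n^{-1}\sum_if_i\|_*\prec t$. If $f(O)$ is local of size $\prec t$, then $\|Ef\|_*\prec t$.*

*Proof.* For centered $\phi_s$ we have $\sum_sE\phi_s=-\operatorname{Cov}(v,\sum_s\phi_s)/\bar v$. The inequality in A3 therefore holds for centered functions too. Both $\Delta(\theta)-\theta_0$ and $\langle\theta,a\rangle-\theta_0$ are sums of centered functions, the $s$th being bounded at $z$ by a multiple of $|\theta_s|_z+\|\theta_s\|$. Apply A3 to these two sums, and to $\sum_s|\theta_s|_{X_s}^2$ minus its mean. This proves (a).

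By (I1) and a grid of spacing $h$,

$$\max_s\sup_zP_nF^2\chi_s(z)\le C+O_\prec\{(nh)^{-1/2}\}.\tag{A.7}$$

Together with (I1) for $P_nF^2$, this controls the sum over $s$ in $P_nF^2\|\theta\|_X^2$. The other two terms are quadratic forms of rank one, to which (I2) applies with $N=\Lambda$. The same argument covers the part $\psi'\Delta(\theta)a$ of $A$.

The rest of $A$ is block diagonal. Each block consists of the rank-one map $\theta_s\mapsto\Psi_d\theta_s^c(X_s)\mathcal K_s$ and of multiplication by $\Psi_d\mathcal K_sU_s^T$. For the first, use (I2) with $N=1/h$. For the second, (I1) and the grid give $\sup_z|(P_n-P)\Psi_d\mathcal K_sU_s^T|_z\prec(nh)^{-1/2}$, which bounds the operator norm by the product inequality.

Since $E\psi a=0$, (I1) gives $\|P_n\psi a\|\prec\sqrt\kappa$ and bounds each local norm by $O_\prec\{(nh)^{-1/2}\}$. This proves (b). Part (c) follows from (A.3), (A.7), (a) and (b). ∎

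By (A.3), (N2) and Lemma A.2(b), for $\theta\in\mathcal N$,

$$\|P_nDN(\theta)\|\lesssim\{1+O_\prec(\sqrt\kappa)\}\,\big(h^{p+1}+\max_i\|\theta\|_{X_i}\big).\tag{A.8}$$

The corresponding bound for $N^\circ$ holds for all $\theta$, with the extra polynomial factor.

For a signed measure $\pi$, define

$$T_0(\pi)=0,\qquad T_{k+1}(\pi)=T_k(\pi)+M^{-1}\pi G^\circ(T_k(\pi)),$$

and put $\theta^k=T_k(P_n)$. Let $\theta^{k,i}$ be the same statistic with $O_i$ replaced by an independent copy $O_i^*$. Set

$$e_i^k=\theta^{k,i}-\theta^k,\qquad y(O)=\psi M^{-1}a,\qquad \bar e_i=\{y(O_i^*)-y(O_i)\}/n.$$

For a family $e=(e_i)_{i\le n}$, write $[e]^2=\sup_{\|u\|\le1}\sum_i\langle u,e_i\rangle^2$.

**Lemma A.3** *If $\kappa\le1$, then for each fixed $k\ge1$,*

$$\|\theta^k\|_*+\max_i\|\theta^k\|_{X_i}\prec\rho,\qquad \max_i\|e_i^k-\bar e_i\|\prec\rho\sqrt\Lambda/n,\qquad [e^k-\bar e]\prec\rho/\sqrt n.$$

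*Proof.* By (A.3) and Lemma A.2(b), $\|\bar e_i\|\prec\sqrt\Lambda/n$ and $[\bar e]\prec n^{-1/2}$. We use induction, assuming the first bound at step $k$ together with $\|e_i^k\|\prec\sqrt\Lambda/n$ and $[e^k]\prec n^{-1/2}$. These are trivial for $k=0$, and the conclusions at step $k+1$ imply them at step $k+1$.

At each observation, $G^\circ(\theta^k)-\psi a$ is local of size $\prec\rho$. Lemmas A.1 and A.2 give $\|\theta^{k+1}\|_*\prec\rho$.

Next, $\|e_i^k\|_X\prec\kappa\le\rho$ for every $X$. Thus $\theta^{k,i}$ has seminorm $\prec\rho$ at all original observations. By symmetry it also does at $O_i^*$. Subtracting the two recursions gives

$$M(e_i^{k+1}-\bar e_i)=(M-P_nA)e_i^k+P_n\{N^\circ(\theta^k+e_i^k)-N^\circ(\theta^k)\}+(f_i^*-f_i)/n,\tag{A.9}$$

where $f_i^*$ and $f_i$ are local at $O_i^*$ and $O_i$, of size $\prec\rho$. By (A.3), (A.8) and Lemma A.2(b), the right side has norm $\prec\rho\sqrt\Lambda/n$. This is the second bound.

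The statistic $\theta^{k+1,i}$ is independent of $O_i$ and has the law of $\theta^{k+1}$. Lemma A.2(a) therefore gives

$$\|\theta^{k+1}\|_{X_i}\le\|\theta^{k+1,i}\|_{X_i}+C\sqrt\Lambda\|e_i^{k+1}\|\prec\rho,$$

which completes the first bound.

For the third, write the middle term of (A.9) as $P_nDN^\circ(\theta^k)e_i^k+R_i$. The two linear terms apply one operator, of norm $\prec\rho$, to all the $e_i^k$. They contribute $O_\prec(\rho/\sqrt n)$ to $[\cdot]$. So does the last term, by (A.3) and Lemma A.2(b) for the two samples.

To bound $R_i$, use (N4), the Cauchy–Schwarz inequality for $P_n$, and

$$\sum_i\Delta(e_i^k)^2\lesssim\Lambda[e^k]^2,\qquad \sum_id_s(e_i^k,x)^2\lesssim h^{-1}[e^k]^2.$$

Simultaneously for all unit vectors $u$, this gives

$$\sum_i\langle u,R_i\rangle^2\prec\max_i\|e_i^k\|^2\,\Lambda[e^k]^2\prec\kappa^2/n.$$

Since $\kappa\le\rho$, the third bound follows. ∎

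From now on A6 is in force.

**Lemma A.4** *For fixed $k$ and every sample size $n'$, with the model and bandwidths held fixed,*

$$ET_k(P_{n'})=\sum_{j=0}^{j_k}c_{k,j}\,n'^{-j},\qquad \|c_{k,j}\|_*\prec\Lambda^j,\tag{A.10}$$

*where $j_k$ depends only on $k$ and $L$. The first two coefficients are*

$$c_{k,0}=T_k(P),\qquad c_{k,1}=\tfrac12E\,\partial_t^2\,T_k\{P+t(\delta_O-P)\}\big|_{t=0}.$$

*Moreover $\|c_{k,0}\|_*\prec h^{p+1}$ and $\ell(c_{L,0})=B_r(x)+O_\prec(h^{p+2})$.*

*Proof.* The map $T_k$ is a polynomial of bounded degree in its measure argument. Expand it in powers of $P_{n'}-P$. The term of degree $d$ is a completely degenerate V-statistic. Its expectation is a sum over partitions of $\{1,\dots,d\}$ without singletons, and a partition with $b$ blocks has weight $n'(n'-1)\cdots(n'-b+1)/n'^d$. This is a polynomial in $1/n'$ whose powers are at least $d/2$. The polynomial form and the first two coefficients follow.

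Put $n_0=\lceil\Lambda\rceil$, so that $n^\delta\le n_0\le n$. Lemma A.3 applies at the sample sizes $n_0,2n_0,\dots,(j_k+1)n_0$, where $\prec$ has the same meaning as at size $n$. It shows that the polynomial has $\|\cdot\|_*$-norm $\prec1$ at each of these points. Inverting a fixed Vandermonde matrix gives $\|c_{k,j}\|_*\prec n_0^j$.

Finally, $c_{k+1,0}=M^{-1}PN^\circ(c_{k,0})$. Put $f^b=E(0,(v\tau_s\mathcal K_s)_s)$. By (N1), Lemma A.2 and induction, $\|c_{k,0}\|_*\prec h^{p+1}$ and $\|c_{L,0}-M^{-1}f^b\|_*\prec h^{2p+2}$. Since $\mathbf e^T\Gamma_s^{-1}f_s^b=b_s$ and $\|f^b\|_{2,1}\lesssim h^{p+1}$, the last claim follows from (A.6). ∎

**Lemma A.5** *With $\omega=(h+q^{-1/2})\Lambda$, we have $\ell(c_{L,1})=n\bar\kappa D_r(x)+O_\prec(\omega)$.*

*Proof. Step 1: two leverage formulas.* Let $O^*$ be an independent copy of $O$. We show that

$$\Delta_X(M^{-1}a(X))=K^*(0)\,n\bar\kappa+O_\prec(\omega),\qquad E\{\Delta_X(y(O^*))^2\mid X\}=R(K^*)\,n\bar\kappa+O_\prec(\omega).\tag{A.11}$$

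For fixed $X$, (A.5) shows that $\Delta_X(M^{-1}f)$ equals $\sum_s\mathbf e^T\Gamma_s(X_s)^{-1}f_s(X_s)$ plus a linear functional bounded by $C\sqrt q\|f\|_{2,1}$. Represent that functional by $L^1$–$L^\infty$ duality, and note that $\mathbf e^T\Gamma_s^{-1}\bar{\mathcal K}_s=1/\bar v$. This gives

$$\Delta_X(M^{-1}a(X^*))=\lambda+\sum_s\phi_s(X_s^*),\qquad \phi_s=S_s(X_s,\cdot)-1/\bar v+\tilde\phi_s,$$

where the $\phi_s$ are centered and $\lambda^2+\sum_s\|\tilde\phi_s\|_\infty^2\lesssim q$.

Setting $X^*=X$ shows that the first quantity in (A.11) is $\sum_sS_s(X_s,X_s)+O(q)$. The second equals

$$\bar v\lambda^2+\sum_s\int\phi_s^2w_s+\sum_s\int\phi_s(W\phi)_sw_s=\sum_s\int S_s(X_s,z)^2w_s(z)\,dz+O(q),$$

by A4 and $\int|S_s(x,z)|dz\lesssim1$.

In both cases the $s$th summand is a function of $X_s$ bounded by $C/h$. By A3, the sums differ from their means by $O_\prec(\sqrt q/h)$. By (2), these means are $K^*(0)n\bar\kappa+O(q)$ and $R(K^*)n\bar\kappa+O(q)$, the boundary strips contributing $O(1)$ for each $s$. As $q+\sqrt q/h=\omega$, this proves (A.11).

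*Step 2: the functional $u=\ell\circ M^{-1}$.* By (A.5), $u(f)$ equals $\mathbf e^T\Gamma_r(x)^{-1}f_r(x)$ plus a functional bounded by $C\|f\|_{2,1}$. Duality and A3 give

$$u(a)=S_r(x,X_r)+\tilde u(X),\qquad E|\tilde u|^k\lesssim1\quad\text{for every }k.\tag{A.12}$$

Duality also gives $u(0,(\phi_s\mathcal K_s)_s)=\sum_s\int\phi_s\,d\nu_s$, for signed measures $\nu_s$ on $I(X_s)$ whose total variations satisfy $(\sum_s|\nu_s|^2)^{1/2}\lesssim1+\chi_r(x)$. Thus

$$H(X)=|u(a)|+\Big(\sum_s|\nu_s|^2\Big)^{1/2}\quad\text{satisfies}\quad EH\lesssim1.$$

*Step 3: differentiating the recursion.* Write $\vartheta_k=c_{k,0}$ and $\Xi_k=P\,DN^\circ(\vartheta_k)$. Let $y_k(O)$ be the first derivative of $T_k\{P+t(\delta_O-P)\}$ at $t=0$. Then $Ey_k=0$, and

$$My_{k+1}=\Xi_ky_k+G^\circ(\vartheta_k;O)-PG^\circ(\vartheta_k),$$

$$Mc_{k+1,1}=\Xi_kc_{k,1}+E\{DG^\circ(\vartheta_k;O)y_k(O)\}+\tfrac12E\{D^2G^\circ(\vartheta_k;O)(y_k(O^*),y_k(O^*))\}.\tag{A.13}$$

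We have $\|\vartheta_k\|_X\prec h^{p+1}$. Hence $\|\Xi_k\|\prec h^{p+1}$, and $G^\circ(\vartheta_k)-\psi a$ is local of size $\prec h^{p+1}$. Induction in the first recursion gives, for $k\ge1$,

$$\|y_k-y\|\prec h^{p+1}\sqrt\Lambda,\qquad \sup_{\|e\|\le1}E\langle e,y_k-y\rangle^2\prec h^{2p+2}.\tag{A.14}$$

Also $\|y\|\prec\sqrt\Lambda$ and $E\langle e,y\rangle^2\lesssim\|e\|^2$. We apply $u$ to the three terms of (A.13) with $k=L-1$.

The first term is the mean of a local element of size $\prec h^{p+1}\|c_{k,1}\|_*\prec\omega$. It contributes $O_\prec(\omega)$.

In the second term, replacing $DG^\circ(\vartheta_k)y_k$ by $-Ay$ changes the integrand by a local element of size $\prec h^{p+1}\Lambda$. The block diagonal part of $Ay$ is local of size $\lesssim Fh^{-1/2}\|y\|\prec\sqrt q/h$. By (A.11), this term contributes

$$K^*(0)\,n\bar\kappa\,E\{u(a)\psi\psi'\}+O_\prec(\omega).$$

In the third term, fix $O$ and average over $O^*$, using (A.4) and (A.14). The coefficient of $a$ is $\{\psi''+O_\prec(h^{p+1})\}\Delta(y_k)^2$, and the mean of $\Delta(y_k)^2$ differs from that of $\Delta(y)^2$ by $O_\prec(h^{p+1}\Lambda)$. The three parts of (A.4) are bounded as follows.

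- The $tt$ part is $\prec Hh^{p+1}\Lambda$, because $\sum_s\sup|\varphi_{s,tt}|^2\prec h^{2p+2}$.
- The $td$ part is $\prec H\sqrt q/h$. It is the mean of a product of two linear functionals of $y_k(O^*)$, namely $\Delta$, of norm $\lesssim\sqrt\Lambda$, and $\sum_s\int\varphi_{s,td}\,d_s\,d\nu_s$, of norm $\prec Hh^{-1/2}$.
- The $dd$ part is $\prec H\sqrt q/h$, because $d_s(\cdot,x)$ has norm $\lesssim h^{-1/2}$ and $\sum_s|\nu_s|\le\sqrt qH$.

By (A.11) and $EH\lesssim1$, the third term contributes $\frac12R(K^*)n\bar\kappa E\{u(a)\psi''\}+O_\prec(\omega)$.

Direct calculation gives $E(\psi\psi'\mid X)=\mu'g'$ and $E(\psi''\mid X)=-\mu''g-2\mu'g'$. With (5), we obtain

$$\ell(c_{L,1})=n\bar\kappa\,\ell(M^{-1}f^\zeta)+O_\prec(\omega),\qquad f^\zeta=E\{v\zeta(\eta)a\}.$$

Put $\bar\zeta=E\{v\zeta(\eta)\}/\bar v$. Then $\zeta_s-\bar\zeta$ is centered, so $\|\zeta_s-\bar\zeta\|_\infty\le\operatorname{Lip}(\zeta_s)$ and $\|f^\zeta\|_{2,1}\lesssim1$ by A4. Moreover,

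$$\mathbf e^T\Gamma_s^{-1}f_s^\zeta=\zeta_s-\bar\zeta+O\{h\operatorname{Lip}(\zeta_s)\}.$$

Now (A.6) gives $\ell(M^{-1}f^\zeta)=D_r(x)+O(h)$. ∎

**Proof of Theorem 3.1:**

Choose $L\ge3$, depending only on $\delta$, so that $\rho^L\le n^{-3}$ for large $n$. Let $\Phi(\theta)=\theta+M^{-1}P_nG(\theta)$. By Lemma A.2(b) and (A.8), if $\epsilon_0$ is small enough then with high probability $\Phi$ is $\frac12$-Lipschitz on the convex set $\mathcal N$. It has at most one fixed point there.

The same estimate for $G^\circ$, with Lemma A.3, gives $\|\theta^{k+1}-\theta^k\|\prec\rho^{k+1}$ for each fixed $k$. Together with (N3), this yields $\|\Phi(\theta^L)-\theta^L\|\prec\rho^{L+1}$. With high probability, the closed ball of radius $n^{-2}$ about $\theta^L$ therefore lies in $\mathcal N$ and is mapped into itself. It contains a root $\hat\theta$, and

$$\|\hat\theta-\theta^L\|\le n^{-2}.$$

The bound on $\hat\eta_i-\eta_i=\Delta_{X_i}(\hat\theta)$ follows from Lemma A.3.

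Define $m_r(x)=\ell(E\theta^L)$. Replacing $O_i$ changes $\ell(\theta^L)-P_n\ell(y)$ by $\ell(e_i^L-\bar e_i)$. Hence (I3) and Lemma A.3 give

$$\ell(\theta^L)-m_r(x)-P_n\psi u(a)\prec\rho(nh)^{-1/2}.$$

By (A.12) and (I1), $P_n\psi u(a)=Z_r(x)+O_\prec(n^{-1/2})$.

The centering in (4) gives

$$\hat\gamma_r(x)-\gamma_r(x)=\ell(\hat\theta)-(P_n-P)\mathbf e^T\hat\theta_r(X_r)-P_n\gamma_r(X_r).$$

The last term is $O_\prec(n^{-1/2})$. The preceding one is $O_\prec\{(nh)^{-1/2}\|\hat\theta\|\}$, by (I1) applied to the evaluation functional at $X_r$. This proves (6) at each $(r,x)$. The remainder is Hölder continuous in $x$ with exponent $\frac12$ and constant $\prec n^C$, so a polynomial grid gives the supremum.

Finally, (A.10) gives $m_r(x)=\ell(c_{L,0})+\ell(c_{L,1})/n+O_\prec(\kappa^2)$. Lemmas A.4 and A.5 now give (7). ∎

**Proof of Corollary 3.1:**

By (2), $\operatorname{Var}Z_r(x)/\sigma_r^2(x)\to1$, and the Lyapunov ratio is $O\{(nh)^{-1/2}\}$. Since $\kappa$ and $h$ are at most $n^{-\delta}$, (6) gives (a).

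If $nh^{2p+3}=O(1)$, then $B_r=O(\sigma_r)$. Since $\kappa q^{-1/2}=\sqrt\kappa\,(nh)^{-1/2}$, (7) gives $m_r-B_r=\bar\kappa\{D_r+o(1)\}+o(\sigma_r)$. As $\bar\kappa/\sigma_r\asymp q/\sqrt{nh}$, parts (b) and (c) follow. ∎

**Proof of Theorem 4.1:**

Take $L$ large enough for all the sample sizes $n/j$, $j\le J$, and apply (6) to every group. For each $j$, the stochastic terms of the groups average to $Z_r$. By (A.10), the non-random term is $\sum_l\ell(c_{L,l})(j/n)^l$.

The weights $(-1)^{j-1}\binom Jj$ sum to one and annihilate $j^l$ for $1\le l<J$. The combined non-random term is therefore $\ell(c_{L,0})+O_\prec(\kappa^J)$, and Lemma A.4 gives the expansion. If $J\ge1/\delta$, then $\kappa^J\le n^{-1}$, and the limit law follows as in Corollary 3.1. ∎

**Proof of Corollary 4.1:**

Here $h=n^{-\delta/4}h_*$ and $\kappa\le n^{-3\delta/4}$, so A6 holds with a smaller exponent. Both $B_r$ and the remainder in Theorem 4.1 are uniformly $o_P\{(nh_*)^{-1/2}\}$.

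The kernel $K^*$ is Lipschitz and integrates to one, so (2) gives

$$\int K^*_{h_*}(z-x)S_r(z,X_r)\,dz=\frac{K^*_{h_*}(X_r-x)}{w_r(x)}+O(1+h/h_*^2)\,1\{|X_r-x|\le2h_*\}.$$

The error has second moment $o(1/h_*)$. Since $E(\psi\mid X)=0$, its contribution is $o_P\{(nh_*)^{-1/2}\}$. ∎

**Proof of Proposition 5.1:**

A1 and A2 are immediate. The covariates can be divided into a bounded number of classes, each consisting of independent variables. Rosenthal's inequality within each class gives the inequality in A3. The conditional second moment of $\eta$ given $X_r$ is bounded, so $v_r$ is bounded away from zero.

For a block $\mathcal B$, put $\eta_{\mathcal B}=\sum_{s\in\mathcal B}\gamma_s(X_s)$ and $a_{\mathcal B}=\sum_{s\in\mathcal B}\|\gamma_s\|_{C^1}$. Then $\sum a_{\mathcal B}^2\lesssim1$. Let $r\in\mathcal B$, and let $\phi$ have two bounded derivatives. Subtracting $\phi(\eta-\eta_{\mathcal B})$, which is independent of $X_r$, shows that $E\{\phi(\eta)\mid X_r=\cdot\}$ has Lipschitz constant $O(a_{\mathcal B})$. Taking $\phi=v$ and $\phi=v\zeta$ gives the conditions on $w_r$ and $\zeta_r$.

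The entries of the matrix in A4 within a block are bounded. Now let $r\in\mathcal B$ and $s\in\mathcal B'\ne\mathcal B$, and put $\phi(t)=Ev(t+\eta-\eta_{\mathcal B}-\eta_{\mathcal B'})$. Then $\phi(0)$ is bounded away from zero, and

$$\phi(t+t')=\phi(t)\phi(t')/\phi(0)+e(t,t'),\qquad |e|\lesssim|tt'|,\quad|\partial_te|\lesssim|t'|.$$

By independence of the blocks, the product term cancels in $\bar vE(v\mid X_r=x,X_s=z)-v_r(x)v_s(z)$. Hence $\|C_{rs}(\cdot,z)\|_{\rm Lip}\lesssim a_{\mathcal B}a_{\mathcal B'}$, and A4 follows.

For A5, write $T=\sum_s\phi_s(X_s)=ET+\sum_{\mathcal B}T_{\mathcal B}$, where the block terms have mean zero. Comparing each block density with the uniform density gives

$$ET^2\ge\sum_{\mathcal B}ET_{\mathcal B}^2\gtrsim\sum_s\operatorname{Var}\phi_s(X_s)\gtrsim\sum_s\int\phi_s^2w_s$$

for centered $\phi_s$. By independence,

$$E\Big\{\Big(\sum T_{\mathcal B}\Big)^2\Big(\sum\eta_{\mathcal B}\Big)^2\Big\}\le\sum ET_{\mathcal B}^2\eta_{\mathcal B}^2+3\sum ET_{\mathcal B}^2\sum E\eta_{\mathcal B}^2\lesssim ET^2.$$

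Hence $E(T^2\eta^2)\lesssim ET^2$. For a large constant $t_0$ it follows that $E(T^2;|\eta|\le t_0)\ge\frac12ET^2$. Since $v$ is bounded away from zero on $[-t_0,t_0]$, this proves A5. ∎
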